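# Learning From Data in a Committee: How Many Tastes Can Be Served Without Guessing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A committee has a default mixed action and data on the outcomes of each action. Its members differ in their utilities. They want a rule under which no member is worse off than under the default, whatever the environment. Suppose there are $k\ge2$ linearly independent tastes that leave room for some Pareto improvement. Then the data can be put to use if and only if at least $k+1$ actions have each been observed at least twice. Even so, nothing is gained where two members with different tastes rank the mixed actions alike. For balanced samples and noisy environments we determine each member's largest possible gain up to a constant factor, and one rule attains it for all. Voting offers no way out. With two actions and independent tastes, any rule that responds to the data harms all but at most one member in some environment.

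Keywords: distribution-free, non-guessing, unanimity, risk attitudes, treatment choice

## 1 Introduction

Decisions based on data are often made on behalf of several people. Schlag (2025) shows how to win their consent when they disagree about what is true. He calls a rule non-guessing if, in every environment, its expected payoff is at least that of a given mixed action, the pseudo prior. Every Bayesian accepts such a rule in place of the pseudo prior. So does every committee of Bayesians.

This argument assumes that all members assign the same payoffs to outcomes. But partners in a firm differ in risk aversion, and patients differ in how they weigh side effects. We ask whether a committee can still agree to learn when its members disagree about tastes as well as beliefs. Call a rule *unanimous* if it is non-guessing for each member. Call it *useful* if some member strictly gains in some environment.

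The answer depends on the number $k$ of linearly independent utilities, ignoring constants. It does not depend on how far apart these utilities are. Assume $k\ge2$ and that some lottery over outcomes Pareto dominates another. We find that a useful unanimous rule exists exactly when at least $k+1$ actions appear at least twice in the data. So two members with utilities $y$ and $y^{0.99}$ on $[0,1]$ gain nothing from an A/B test of any size. They can gain from an A/B/C test with six observations.

Here is an illustration. There are three outcomes, low, medium and high, and the members agree only on this order. There are three actions, each observed twice, and the pseudo prior is uniform. We give a rule that, in every environment, leaves the probability of the medium outcome unchanged and weakly shifts probability from low to high. Suppose each action has its own typical outcome, which occurs with probability $0.8$, the other two being equally likely. Then the rule raises the probability of the high outcome from $0.333$ to $0.413$. If a fourth outcome were conceivable, no rule with three actions could guarantee a weak improvement for all increasing utilities and ever deliver a strict one.

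One would expect learning to be easiest where members agree. The opposite is true. If two members with different tastes happen to rank the mixed actions alike in the true environment, then a unanimous rule gives nobody any gain there, at any sample size. Moreover, every useful unanimous rule must sometimes lower the probability of an action because that action did better.

We then measure what can be learned. For balanced samples and noisy environments we give a formula for the largest gain a member can get from any unanimous rule, up to a factor independent of the sample size. A single rule attains it for every member. When there are more actions than tastes, large samples let the committee reach its full-information bargaining solution in every environment outside a degenerate set.

Finally we drop unanimity. One might hope to satisfy a majority that changes with the environment. With $n$ actions and independent tastes, however, any rule that responds to the data harms all but at most $n-1$ members in some environment. That many can already be protected by naming them in advance.

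### 1.1 Related Literature

The criterion, the sampling model and the committee interpretation come from Schlag (2025, Definition 1 and Remark 2). The criterion builds on absolute expediency and improving imitation (Börgers et al., 2004; Schlag, 1998). Bhaskara et al. (2026) construct admissible rules that dominate a given mixed action when each action is observed once. They also prove an impossibility result for dominating two benchmarks at once. These papers have a single payoff scale. We have one benchmark and several scales.

Oyarzun and Ruf (2009) and Oyarzun and Sarin (2013) study rules that move towards stochastically dominant actions. Their requirements apply where a dominant action exists. Ours also applies where interests conflict, and those environments drive our results. As we recall it, an early version of the latter paper also notes that one observation cannot deliver a dominance improvement in every environment. Example 7 shows which data can. Seidenfeld et al. (1989) and Mongin (1995) show that Bayesians who differ in beliefs and tastes generally have no Paretian Bayesian aggregate. We ask only for a Pareto improvement.

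The closest antecedent of our negative results is Lehmann (1952). He uses analyticity of power functions to rule out nontrivial unbiased tests of one-sided hypotheses about two parameters. Proposition 2 uses the same mechanism. On the positive side, we estimate a squared determinant by multiplying two independent determinants, as Kong (2020) does in peer prediction. The sign argument in Section 6 is a variant of the Newton polytope argument for nonnegative polynomials (Reznick, 1978). To our knowledge the existence threshold, the formula for the gains and the voting bound are new.

Section 2 sets up the model and Section 3 shows where nothing can be gained. Section 4 settles existence and Section 5 quantifies the gains. Section 6 treats voting and Section 7 concludes. The longer proofs are in the appendix.

## 2 The Model

There is a set $A$ of $n\ge2$ actions and a set $Y$ of outcomes. An *environment* $G=(G_a)_{a\in A}$ assigns to each action a distribution on $Y$ with finite support. Every environment is conceivable. The data set $X$ contains $m_a$ draws from $G_a$ for each $a$, all independent. The sample sizes are fixed, and $m=\sum_a m_a$. A rule $f$ maps data sets into $\Delta A$. The pseudo prior $q\in\Delta A$ has full support, and $\underline q=\min_a q_a$.

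The committee is finite. Member $i$ has a bounded von Neumann–Morgenstern utility $u_i:Y\to\mathbb R$, and not all of these are constant. Let $k+1$ be the dimension of the space spanned by the $u_i$ and the constant function. We call $k$ the *number of tastes*. Tastes are *independent* if $k$ equals the number of members. This holds, for example, when $Y=[0,1]$ and $u_i(y)=y^{\beta_i}$ with distinct $\beta_i>0$.

Choose a basis $1,v_1,\dots,v_k$ of this space, scaled so that $v=(v_1,\dots,v_k)$ satisfies $|v(y)-v(y')|\le1$ for all $y,y'$. All norms are Euclidean. Up to a constant, $u_i=\ell_i\cdot v$, where the vectors $\ell_i$ span $\mathbb R^k$. The convex hull $D$ of $v(Y)$ has nonempty interior. Write $\mu_a=\mu_a^G\in D$ for the mean of $v$ under $G_a$. The *gain* of $f$ is the vector
$$g_f(G)=\sum_a\big(E_Gf_a-q_a\big)\mu_a .$$
Member $i$ gains $\ell_i\cdot g_f(G)$ in expected utility when $f$ replaces $q$. Let
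$$K=\{z\in\mathbb R^k:\ell_i\cdot z\ge0\text{ for all }i\}.$$
This is a closed convex cone. It contains no line because the $\ell_i$ span $\mathbb R^k$.

**Definition 1** *A rule $f$ is* unanimous *if $g_f(G)\in K$ for all $G$. A unanimous rule is* useful *if $g_f(G)\ne0$ for some $G$.*

So a rule is unanimous exactly when each member weakly prefers it to $q$ under every prior over environments.

The committee has a *common interest* if some lottery over $Y$ Pareto dominates another. This is equivalent to $K\neq\{0\}$.

## 3 First Insights

Let $\bar\mu=\sum_aq_a\mu_a$ and
$$\Sigma(\mu)=\sum_aq_a(\mu_a-\bar\mu)(\mu_a-\bar\mu)^\top .$$
This matrix describes how the actions differ. We call $G$, or $\mu^G$, *degenerate* if $\det\Sigma(\mu^G)=0$. Equivalently, the points $\mu_a$ lie in an affine hyperplane of $\mathbb R^k$.

With one taste, degeneracy means that there is nothing to gain. With several tastes, a degenerate environment may contain an action that everyone strongly prefers. The committee still cannot benefit from it.

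**Proposition 2** *If $f$ is unanimous and $G$ is degenerate then $g_f(G)=0$.*

The idea is to tilt the hyperplane until every move within it harms somebody. The gain must then vanish for a whole range of tilts. Being a polynomial, it vanishes for all of them.

**Proof.** The case $k=1$ is immediate, so let $k\ge2$. Write $\mu_a=\bar\mu+M_1r_a$ with a $k\times(k-1)$ matrix $M_1$ and vectors $r_a\in\mathbb R^{k-1}$. Let $M_0$ have $k-1$ linearly independent columns, all orthogonal to $\sum_i\ell_i$. Fix an interior point $\mu^0$ of $D$. After scaling down $M_0$, there is an environment $G^0$ with means $\mu^0+M_0r_a$.

Put $G^t=(1-t)G^0+tG$, action by action, and $M_t=(1-t)M_0+tM_1$. The components of $E_{G^t}f-q$ sum to zero, so $g_f(G^t)$ lies in the range of $M_t$.

For $x\ne0$ the numbers $\ell_i\cdot M_0x$ sum to zero and are not all zero. Hence one of them is negative. By compactness of the unit sphere there are $\beta>0$ and $t_0\in(0,1)$, independent of the rule and the sample sizes, such that
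$$\min_i\ell_i\cdot z\le-\beta|z|\quad\text{for all $t\in[0,t_0]$ and all $z$ in the range of $M_t$.}\tag{1}$$
Unanimity therefore gives $g_f(G^t)=0$ on $[0,t_0]$. As $g_f(G^t)$ is a polynomial in $t$, of degree at most $m+1$, it also vanishes at $t=1$. ■

**Corollary 3** *A unanimous rule gives every member zero gain in $G$ in each of the following cases.*

*(i) $n\le k$.*

*(ii) At most $k$ different outcomes can occur under $G$.*

*(iii) Two members with linearly independent $\ell_i,\ell_j$ have the same preferences over $\Delta A$ in $G$.*

**Proof.** In (i) and (ii) the means lie in the affine hull of at most $k$ points. In (iii) there is $\beta>0$ such that $(\ell_i-\beta\ell_j)\cdot\mu_a$ does not depend on $a$. ■

Schlag (2025) builds his rule from its behavior in binary valued environments. By (ii), a committee with two or more tastes gains nothing in those environments. It must also give up on always rewarding success.

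**Corollary 4** *Let $Y\subset\mathbb R$ and $k\ge2$. If $f$ is unanimous and each $f_a$ is weakly increasing in the observed outcomes of action $a$, then $f$ is not useful.*

**Proof.** Fix $a$ and a finite set $Y_0\subset Y$. Let all other actions have the uniform distribution $H$ on $Y_0$. The environment is degenerate whatever $G_a$ is, so $(E_Gf_a-q_a)(\mu_a-E_Hv)=0$. By continuity, $E_Gf_a=q_a$ for every $G_a$.

Apply this with $G_a$ concentrated on $\min Y_0$ and then on $\max Y_0$. Monotonicity implies that, on data from $Y_0$, $f_a$ does not depend on the outcomes of $a$. As $Y_0$ was arbitrary, $E_Gf_a$ never depends on $G_a$.

Now take any $G$. Draw $\tilde G_a$, $a\in A$, independently and uniformly from the list $(G_b)_{b\in A}$. Then $E_{\tilde G}f_a$ is independent of $\mu_a^{\tilde G}$, whose expectation is the same for all $a$. So $g_f(\tilde G)$ has expectation zero. Each $\ell_i\cdot g_f(\tilde G)$ is nonnegative, and $\tilde G=G$ with positive probability. Hence $g_f(G)=0$. ■

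This may seem to exclude all useful rules, since Proposition 8 of Schlag (2025) states that non-guessing rules are continuous and monotone. That statement does not hold in general, and we do not use it. Let $n=2$, let $q$ be uniform, and let $x_1,x_2\in[0,1]$ be payoffs of $a$ and $x_3\in[0,1]$ a payoff of $a'$. For any $h:[0,1]\to[0,1]$, the rule
$$f_a=\tfrac12+\tfrac12h(x_2)(x_1-x_3)$$
gains $\frac12E[h(x_2)](\mu_a-\mu_{a'})^2\ge0$. It need be neither continuous nor monotone in $x_2$. Functions of this form are familiar from Hoeffding (1977).

## 4 Useful Rules

We can now say exactly when a committee is able to use its data.

**Theorem 5** *Let $k\ge2$. A useful unanimous rule exists if and only if the committee has a common interest and at least $k+1$ actions satisfy $m_a\ge2$.*

With a single taste, one observation of each of two actions suffices (Schlag, 2025, Section 5.2). With two tastes, no number of actions observed only once will do.

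Our rule uses the two rounds of observations for different purposes. One round estimates a reallocation that moves all utilities along an agreed direction, but with unknown sign. The other round estimates that sign.

For necessity, and again in Section 6, we need coordinates in which a rule depends only on means.

**Lemma 6** *Fix $f$ and $G$. There are $\mu^0\in D$ and a polynomial map $\delta:(\mathbb R^k)^n\to\mathbb R^n$, of degree at most $m_a$ in $z_a$ and with $\sum_a\delta_a=0$, such that:*

*(i) for all $z$ near $0$, $\delta(z)=E_{G(z)}f-q$ for an environment $G(z)$ with means $\mu^0+z_a$;*

*(ii) $\delta\big((\mu_a^G-\mu^0)_a\big)=E_Gf-q$.*

**Proof.** Take a finite set $Y_0$ that contains the supports of all $G_a$ and such that $v(Y_0)$ affinely spans $\mathbb R^k$. Choose a distribution $H$ with support $Y_0$ whose mean $\mu^0=E_Hv$ differs from every $\mu_a^G$.

Integrating $v$ maps the signed measures on $Y_0$ of total mass zero onto $\mathbb R^k$. Choose a linear right inverse $L_a$ of this map with $L_a(\mu_a^G-\mu^0)=G_a-H$. Put $G_a(z)=H+L_az_a$, which is a distribution when $z_a$ is small. For arbitrary $z$, let $\delta(z)$ be the integral of $f-q$ against the corresponding product of signed measures. ■

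**Proof (of Theorem 5).** *Sufficiency.* Take $\kappa\in K\setminus\{0\}$ and a set $S$ of $k+1$ actions observed at least twice. Let $B$ be the square matrix with columns $(1,\mu_a)$, $a\in S$. Form $B_1$ and $B_2$ by replacing each $\mu_a$ with the value of $v$ at the first and second observation of $a$, respectively. Set $f_a=q_a$ outside $S$, and on $S$ set
$$f=q+\gamma\,\det(B_1)\operatorname{adj}(B_2)\binom{0}{\kappa},\tag{2}$$
where $\operatorname{adj}$ is the adjugate. The first row of $B_2$ consists of ones and $B_2\operatorname{adj}(B_2)=\det(B_2)I$. So the added terms sum to zero. They are bounded, so $f$ is a rule for small $\gamma>0$.

Determinants are linear in each column, and the columns are independent. Hence $E_Gf-q=\gamma\det(B)\operatorname{adj}(B)\binom0\kappa$ on $S$. Multiplying by $B$ gives
$$g_f(G)=\gamma(\det B)^2\kappa .$$
This always lies in $K$. It is nonzero whenever the means of the actions in $S$ are affinely independent.

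*Necessity.* Let $f$ be unanimous with $g_f(G)\ne0$. Then $K\ne\{0\}$. Take $\delta$ from Lemma 6. The polynomial $g(z)=\sum_a\delta_a(z)z_a$ is not identically zero. Let $g^*$ be its nonzero homogeneous part of lowest degree $d$. Then $g^*(z)=\sum_a\delta_a^*(z)z_a$, where $\delta^*$ is the homogeneous part of $\delta$ of degree $d-1$.

Since $g^*(z)=\lim_{t\downarrow0}t^{-d}g(tz)$, we have $g^*(z)\in K$ for all $z\in(\mathbb R^k)^n$. By Proposition 2, $g^*(z)=0$ whenever the $z_a$ lie in an affine hyperplane.

Consider an action $a$ with $m_a\le1$ and fix $z_{-a}$. Then $\delta^*$ is affine in $z_a$. Let $\beta$ be the gradient of $\delta_a^*$ in $z_a$. For every $z_a$,
$$(\beta\cdot z_a)\,z_a=\lim_{t\to\infty}t^{-2}g^*(tz_a,z_{-a})\in K .$$
If $\beta\ne0$ then $K$ contains a half-space. As $k\ge2$, it then contains a line, which is impossible. So $\beta=0$ and $g^*$ is affine in $z_a$. An affine map into a set containing no line is constant.

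Thus $g^*$ depends only on the $z_a$ with $m_a\ge2$. Suppose there are at most $k$ of these. Without changing $g^*(z)$, we can move the remaining points so that at most $k$ distinct points are left. These lie in a hyperplane. So $g^*$ vanishes identically, a contradiction. ■

**Example 7 (Stochastic dominance)** Let $Y=\{1,\dots,L\}$ with $L\ge3$, and let $u_i=\mathbf 1\{y>i\}$ for $i=1,\dots,L-1$. A rule is unanimous exactly when its outcome distribution always first-order stochastically dominates that of $q$. By Theorem 5, such a rule can be useful if and only if at least $L$ actions are observed at least twice.

For $A=Y$ there is a simple formula. For a list $x\in Y^L$, let $\operatorname{sgn}(x)$ be its sign if it is a permutation and $0$ otherwise. Let $x$ and $y$ list the first and second outcomes of the actions. Write $(j,y_{-a})$ for $y$ with entry $a$ replaced by $j$, and set
$$f_a=q_a+\underline q\,\operatorname{sgn}(x)\big[\operatorname{sgn}(L,y_{-a})-\operatorname{sgn}(1,y_{-a})\big].$$
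The brackets lie in $\{-1,0,1\}$ and sum to zero. Let $\Pi$ be the matrix with columns $G_a$. By the calculation above, the rule moves probability $\underline q(\det\Pi)^2$ from the worst outcome to the best and changes nothing else. In the illustration of Section 1, $\det\Pi=0.49$.

## 5 How Much a Committee Can Learn

### 5.1 A Nearly Best Rule

Rule (2) uses only two observations per action. We now look for a counterpart of Schlag's dominant rule, comparing it with all unanimous rules, linear or not.

Let the sample be balanced, with $m_a=\bar m\ge2$ for all $a$. Define
$$T(\mu)=\Sigma(\mu)+\frac1{\bar m}I,\qquad \mathcal E(\mu)=\{z\in K:z^\top T(\mu)^{-1}z\le1\},$$
$$V_i(\mu)=\frac{\det\Sigma(\mu)}{\det T(\mu)}\;\max_{z\in\mathcal E(\mu)}\ell_i\cdot z .\tag{3}$$
For $\lambda>0$, call $G$ *$\lambda$-noisy* if the covariance matrix of $v$ under each $G_a$ has all eigenvalues at least $\lambda$.

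**Theorem 8** *There are positive constants $c_1=c_1(k,q)$ and $c_2=c_2(k,q,\lambda)$ such that the following holds for every $\bar m\ge2$.*

*(i) There is a unanimous rule $f^*$ with $\ell_i\cdot g_{f^*}(G)\ge c_1V_i(\mu^G)$ for every member $i$ and every environment $G$.*

*(ii) Every unanimous rule $f$ satisfies $\ell_i\cdot g_f(G)\le c_2V_i(\mu^G)$ for every member $i$ and every $\lambda$-noisy environment $G$.*

Suppose a member knew the true noisy environment and could impose any unanimous rule. They would gain at most $c_2/c_1$ times what $f^*$ gives them. This factor does not depend on the sample size, the number of members or the cone $K$. The constants from our proof are far apart, and we have not optimized them.

The proof is in the appendix. The upper bound rests on Proposition 2. Gains are nonnegative and vanish in degenerate environments, so they vanish there to second order. A sample of size $\bar m$ limits how quickly they can rise again.

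For the lower bound we shift the expected weight on action $a$ in proportion to
$$q_a(\mu_a-\bar\mu)^\top\operatorname{adj}(\Sigma(\mu))\,\kappa ,$$
where the direction $\kappa\in K$ is chosen using a separate part of the sample. For $k=1$ this is the replicator dynamic.

### 5.2 Some Examples

Let $\sigma_1^2\ge\dots\ge\sigma_k^2$ be the eigenvalues of $\Sigma$. The first factor in (3) equals
$$\prod_{j=1}^k\frac{\bar m\sigma_j^2}{1+\bar m\sigma_j^2}.$$
It is near one only when the data can tell the actions apart in every direction of taste.

Suppose $\Sigma=\sigma^2I$. Then $V_i$ is proportional to
$$\sigma\left(\frac{\bar m\sigma^2}{1+\bar m\sigma^2}\right)^{k-1/2}.$$
While $\bar m\sigma^2$ is small, the value of data grows like $\bar m^{k-1/2}$. A single decision maker faces decreasing returns to data in this range. A committee with $k\ge2$ faces increasing returns.

Next let $k=2$. Hold $\sigma_1>0$ and its eigenvector fixed, with that eigenvector in the interior of $K$, and let $\sigma_2$ be small. The actions then lie close to a line along which all members agree. Here $V_i$ is of order $\min\{1,\bar m\sigma_2^2\}$. So a fixed gain requires of order $1/\sigma_2^2$ observations. The closer the members are to agreeing, the more data they need.

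### 5.3 Performance in Large Samples

If the means were known, the committee would bargain over the compact convex set
$$\mathcal B(\mu)=K\cap\Big\{\sum_a(p_a-q_a)\mu_a:p\in\Delta A\Big\}.$$
A *bargaining solution* is a selection $\kappa(\mu)\in\mathcal B(\mu)$ that is continuous at nondegenerate $\mu$.

Pareto efficient solutions exist. At nondegenerate $\mu$ the polytope in braces has $0$ in its interior. For nearby means it lies between $1-\epsilon$ and $1+\epsilon$ times that polytope, and intersecting with the cone $K$ preserves these inclusions. So $\mathcal B$ is continuous there. The maximizer of the strictly concave function $\sum_i\sqrt{\ell_i\cdot z}$ on $\mathcal B(\mu)$ is therefore an efficient bargaining solution. So is the Nash solution when all members can strictly gain.

**Proposition 9** *For any bargaining solution $\kappa$ there are unanimous rules, one for each vector of sample sizes, whose gain converges to $\kappa(\mu^G)$ in every nondegenerate $G$ as $\min_am_a\to\infty$.*

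We prove this in the appendix. Together with Proposition 2 it gives a dichotomy. In the long run unanimity costs nothing in nondegenerate environments, and it costs the entire surplus in degenerate ones.

### 5.4 Almost No Guessing

Members might tolerate small losses, as in Schlag (2025, Section 5.6). Call $f$ *$\varepsilon$-unanimous* if $\ell_i\cdot g_f(G)\ge-\varepsilon$ for all $i$ and $G$. The impossibility then becomes a requirement on the sample size.

**Proposition 10** *Let $G$ be degenerate.*

*(i) There is a constant $C$, depending only on $G$ and the committee, such that every $\varepsilon$-unanimous rule satisfies $|g_f(G)|\le\varepsilon C^{m+1}$.*

*(ii) Suppose all members strictly prefer some $p\in\Delta A$ to $q$ in $G$. Consider the smallest balanced sample for which an $\varepsilon$-unanimous rule gives each member at least half of their gain from $p$ in $G$. Its size is of order $\log(1/\varepsilon)$ as $\varepsilon\to0$.*

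**Proof.** (i) The case $k=1$ is trivial. Otherwise (1) gives $|g_f(G^t)|\le\varepsilon/\beta$ on $[0,t_0]$. By Chebyshev's extremal property, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^d$ at any real $x$ with $|x|\ge1$. Hence $|g_f(G)|\le(\varepsilon/\beta)(4/t_0)^{m+1}$.

(ii) The lower bound follows from (i). For the upper bound, let $2d$ be the smallest gain of a member from $p$ in $G$. Choose $p$ if every member's gain from $p$, estimated by sample averages, is at least $d$. Otherwise choose $q$.

By Hoeffding's inequality there is $c>0$ such that $p$ is chosen with probability at most $e^{-c\bar m}$ in any environment where it harms someone. Utilities are bounded, so the rule is $\varepsilon$-unanimous once $\bar m$ is a sufficiently large multiple of $\log(1/\varepsilon)$. In $G$ it chooses $p$ with probability tending to one. ■

## 6 Connecting to Voting

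We now allow some members to lose, and we allow the losers to vary with the environment. Call a rule *responsive* if $E_Gf\ne q$ for some $G$. The next result assumes nothing else about the rule. It covers Bayesian rules, minimax regret rules and hypothesis tests alike.

**Theorem 11** *Let tastes be independent. For any sample sizes and any responsive rule there is an environment in which all but at most $n-1$ members are strictly worse off than under $q$.*

We look at environments in which the members' stakes have very different orders of magnitude. One term of the polynomial $E_Gf-q$ then determines all signs. This term cannot keep track of whose preferences have been reversed.

**Proof.** Take $v$ to be a positive multiple of $(u_1,\dots,u_k)$. Lemma 6 gives a nonzero polynomial $\delta$. Regroup its variables as $w_1,\dots,w_k\in\mathbb R^n$, where $w_i$ collects the $i$th coordinates of the $z_a$. For small $w$, member $i$'s gain is a positive multiple of $\delta(w)\cdot w_i$.

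Write $\delta$ as a finite sum of nonzero polynomials $\delta^\alpha$, where $\delta^\alpha$ is homogeneous of degree $\alpha_i$ in $w_i$ for each $i$. Choose $\tau\in(0,\infty)^k$ so that the numbers $\tau\cdot\alpha$ are distinct. From now on let $\alpha$ be the index with the smallest value.

Choose $w$ such that $p=\delta^\alpha(w)\ne0$ and such that any $n-1$ of the $w_i$ form a basis of $\mathbb R^n$ together with $(1,\dots,1)$. Both conditions hold generically. Since $p$ is orthogonal to $(1,\dots,1)$, the set $Z=\{i:p\cdot w_i=0\}$ has at most $n-2$ elements.

For signs $s\in\{-1,1\}^k$, replace each $w_i$ by $s_it^{\tau_i}w_i$. As $t\downarrow0$, member $i$'s gain is a positive multiple of
$$\Big(\prod_js_j^{\alpha_j}\Big)s_i\,(p\cdot w_i)+o(1).$$
Set $s_i=-\operatorname{sign}(p\cdot w_i)$ for $i\notin Z$ and $s_i=1$ for $i\in Z$. If the product in parentheses equals $1$, every member outside $Z$ loses for small $t$. Otherwise some $\alpha_j$ is odd. Reversing $s_j$ makes the product equal to $1$, and then every member outside $Z\cup\{j\}$ loses. ■

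**Corollary 12** *Let tastes be independent and $m_a\ge2$ for all $a$. Declare any family of nonempty coalitions to be winning. The following are equivalent.*

*(i) There is a responsive rule under which, in each environment, some winning coalition contains no loser.*

*(ii) Some winning coalition has at most $n-1$ members.*

**Proof.** Theorem 11 shows that (i) implies (ii). Conversely, apply rule (2), which also works for $k=1$, to the coalition in (ii). It has a common interest because its tastes are independent. ■

With two actions and an odd number of members, a committee that knew the environment could always follow its majority. A committee that relies on a finite data set can guarantee the consent of only one member.

## 7 Conclusion

Non-guessing overcomes any disagreement about beliefs. It overcomes disagreement about tastes only when the actions outnumber the tastes, and then only in nondegenerate environments. So an additional action has a value beyond the chance that it is best, since it provides a way to compensate members who would otherwise object.

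Our results concern fixed sample sizes and committees without transfers. We leave open sharp constants in Theorem 8 and its extension to very unequal samples.

## 8 Appendix

### 8.1 Two Lemmas

Throughout, $|\mu-\nu|^2=\sum_a|\mu_a-\nu_a|^2$, and $\preceq$ is the positive semidefinite order. For $\mu\in(\mathbb R^k)^n$ let $R(\mu)$ be the $n\times k$ matrix with rows $q_a(\mu_a-\bar\mu)^\top\operatorname{adj}(\Sigma(\mu))$.

**Lemma 13** *The entries of $R(\mu)$ have degree at most two in each $\mu_a$. For every $\kappa\in\mathbb R^k$,*
$$\sum_a(R\kappa)_a=0,\qquad\sum_a(R\kappa)_a\,\mu_a=\det(\Sigma)\,\kappa .$$
*If $\Sigma\preceq M$ with $M$ positive definite, then $|R\kappa|^2\le(\det M)^2\,\kappa^\top M^{-1}\kappa$.*

**Proof.** The identities follow from $\sum_aq_a(\mu_a-\bar\mu)=0$ and $\Sigma\operatorname{adj}(\Sigma)=\det(\Sigma)I$.

Let $B_S$ have columns $(1,\mu_a)$, $a\in S$. By a Schur complement and the Cauchy–Binet formula,
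$$\det\Sigma=\det\sum_aq_a\binom1{\mu_a}\binom1{\mu_a}^{\!\top}=\sum_{|S|=k+1}\Big(\prod_{a\in S}q_a\Big)(\det B_S)^2 .$$
This has degree at most two in each $\mu_a$. By Jacobi's formula, its derivative with respect to $\mu_a$ in direction $\kappa$ is $2(R\kappa)_a$. The degree bound follows.

Finally,
$$|R\kappa|^2\le\sum_a(R\kappa)_a^2/q_a=\det(\Sigma)\,\kappa^\top\operatorname{adj}(\Sigma)\kappa .$$
The last factor is $|\kappa|^2$ times the determinant of the quadratic form $\Sigma$ restricted to $\kappa^\perp$. So both factors weakly increase when $\Sigma$ is replaced by $M$. ■

The next lemma estimates a polynomial with an error that is small for every data set. The only bias is a scalar factor, which does not affect unanimity.

**Lemma 14** *Let $P:(\mathbb R^k)^n\to\mathbb R^n$ be a polynomial of degree at most $d$ in each $\mu_a$, with $\sum_aP_a=0$. Fix $\nu\in D^n$, an integer $b\ge1$ and $r\ge2/b$. From $db$ observations of each action one can construct statistics $W\in[0,1]$ and $\hat P\in\mathbb R^n$, with $\sum_a\hat P_a=0$, such that*
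$$|\hat P-WP(\nu)|\le C_0\max_{|z|\le r}|P(\nu+z)-P(\nu)|\tag{4}$$
*for all data, where $C_0=C_0(n,k,d)$. Moreover, in every environment, $\omega=E_GW$ satisfies*
$$E_G\hat P=\omega P(\mu),\qquad1-\omega\le\frac{32d}{r^2}\Big(|\mu-\nu|^2+\frac nb\Big).\tag{5}$$

**Proof.** Split the observations of each action into $d$ blocks of length $b$. For a block $y_1,\dots,y_b$ of action $a$, let $S_t=\sum_{j\le t}(v(y_j)-\nu_a)$. Let $\tau$ be the first $t$ with $|S_t|>rb/2$, or $b$ if there is none. Assign to the block the weight $\tau/b$ and the vector $S_\tau/b$. Steps have length at most one, so $|S_\tau/b|\le r$.

Put $\omega_a=E\tau/b$. Optional stopping gives $E[S_\tau/b]=\omega_a(\mu_a-\nu_a)$. Doob's $L^2$ inequality gives $E\max_t|S_t|^2\le2b^2|\mu_a-\nu_a|^2+8b$. Hence
$$1-\omega_a\le\Pr(\tau<b)\le\frac{8|\mu_a-\nu_a|^2+32/b}{r^2}.$$
Let $W$ be the product of all block weights. Then $\omega=\prod_a\omega_a^d$, and the bound in (5) follows.

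Expand $P(\nu+z)=\sum_\alpha P_\alpha z^\alpha$. Each monomial contains at most $d$ factors that are coordinates of $z_a$. For each $a$, replace the $j$th such factor by the same coordinate of the vector of the $j$th block of $a$. Then multiply by the weights of all unused blocks. The resulting sum is $\hat P$.

The components of each $P_\alpha$ sum to zero, so those of $\hat P$ do too. By independence, the term replacing $z^\alpha$ has expectation $\omega(\mu-\nu)^\alpha$. This proves the identity in (5).

Also $|\hat P-WP(\nu)|\le\sum_{\alpha\ne0}|P_\alpha|r^{|\alpha|}$. This sum and the maximum in (4) are two norms of the polynomial $x\mapsto P(\nu+rx)-P(\nu)$. It lies in a space of finite dimension determined by $n$, $k$ and $d$. Equivalence of norms gives (4). ■

### 8.2 Proof of Theorem 8

**Part (i).** Let $b=\max\{1,\lfloor\bar m/3\rfloor\}$, so that $b\ge\bar m/5$. Set $r^2=384n/b$ and $\Lambda=3840n+2$. If $|\mu'-\mu''|\le r$ then $\Sigma(\mu')\preceq2\Sigma(\mu'')+2r^2I$, and therefore
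$$T(\mu')\preceq\Lambda\,T(\mu'').\tag{6}$$

If $\bar m\ge3$, let $\nu_a$ be the average of $v$ over the first $b$ observations of $a$. If $\bar m=2$, let $\nu$ be any fixed point of $D^n$. In both cases $E|\nu-\mu|^2\le n/b$, and at least $2b$ observations of each action remain unused.

Let $\kappa(\nu)$ be the centroid of the compact convex set $\mathcal E(\nu)$ within its affine hull. We use Minkowski's centroid inequality (Bonnesen and Fenchel, 1934). It says that a nonnegative affine function on a convex body of dimension $j$ takes at least $1/(j+1)$ of its maximum at the centroid. Thus
$$\ell_i\cdot\kappa(\nu)\ge\frac1{k+1}\max_{z\in\mathcal E(\nu)}\ell_i\cdot z\quad\text{for all }i.\tag{7}$$

Given $\nu$, apply Lemma 14 with $d=2$ to the unused observations and the polynomial
$$P(\mu')=\gamma\,\frac{R(\mu')\kappa(\nu)}{\det T(\nu)},\qquad\gamma=\frac{\underline q}{(1+2C_0)\Lambda^k}.$$
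By (6) and Lemma 13 with $M=\Lambda T(\nu)$, we have $|P(\mu')|\le\gamma\Lambda^k$ whenever $|\mu'-\nu|\le r$. By (4), $|\hat P|\le\underline q$. So $f^*=q+\hat P$ is a rule. By (5) and Lemma 13,
$$g_{f^*}(G)=\gamma\det\Sigma(\mu)\;E\left[\frac{\omega(\nu)\,\kappa(\nu)}{\det T(\nu)}\right].$$
The integrand lies in $K$, so $f^*$ is unanimous.

With probability at least $1/2$ we have $|\nu-\mu|^2\le2n/b$. On this event (5) gives $\omega(\nu)\ge1/2$. Also (6), applied in both directions, gives
$$\det T(\nu)\le\Lambda^k\det T(\mu),\qquad\mathcal E(\nu)\supset\Lambda^{-1/2}\mathcal E(\mu).$$
Together with (7) this proves (i), with $c_1=\gamma\Lambda^{-k-1/2}/(4(k+1))$.

**Part (ii).** By Proposition 2 we may assume that $G$ is nondegenerate. Let $\Omega_a\succeq\lambda I$ be the covariance matrix of $v$ under $G_a$. Note that $\lambda\le1$. Let $e_j$ be orthonormal eigenvectors of $\Sigma(\mu)$ with eigenvalues $\sigma_j^2$, where $\sigma_j>0$. Write
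$$\mu_a=\bar\mu+\sum_j\sigma_jr_{aj}e_j .$$
Then $\sum_aq_ar_{aj}^2=1$, so $|r_{aj}|\le\underline q^{-1/2}$.

Put
$$\eta=\lambda\sqrt{\underline q/(4k)},\qquad s=\eta/\sqrt{\bar m},\qquad J=\{j:\sigma_j\le s\}.$$
For $j\in J$ let $t_j$ be a complex variable with $|t_j|\le s$. For $j\notin J$ fix $t_j=\sigma_j$. Define
$$\zeta_a=\sum_j(t_j-\sigma_j)r_{aj}e_j,\qquad G_a^t(y)=G_a(y)\Big(1+(v(y)-\mu_a)^\top\Omega_a^{-1}\zeta_a\Big).$$
Then $|\zeta_a|\le\lambda/\sqrt{\bar m}$. The complex measure $G_a^t$ has total mass one and mean $\bar\mu+\sum_jt_jr_{aj}e_j$. For real $t$ it is a distribution, because $|\Omega_a^{-1}\zeta_a|\le1$. For complex $t$, the Cauchy–Schwarz inequality gives
$$\sum_y|G_a^t(y)|\le\big(1+\bar\zeta_a^\top\Omega_a^{-1}\zeta_a\big)^{1/2}\le(1+1/\bar m)^{1/2}.$$

Let $\delta(t)$ be the integral of $f-q$ against the product of these measures over all $n\bar m$ observations. Then $|\delta_a(t)|\le\exp(n/2)$. Consider the polynomial
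$$g(t)=\sum_jt_j\Big(\sum_a\delta_a(t)r_{aj}\Big)e_j .$$
It equals $g_f(G^t)$ for real $t$. With $C_1=n\exp(n/2)\,\underline q^{-1/2}$, it satisfies
$$|e_j\cdot g(t)|\le C_1|t_j|\le C_1(\sigma_j^2+1/\bar m)^{1/2}.\tag{8}$$

Fix $l\in J$. For real $t$, each $\ell_i\cdot g(t)$ is nonnegative. By Proposition 2 it vanishes when $t_l=0$. So its derivative in $t_l$ vanishes there too, and it is divisible by $t_l^2$. The $\ell_i$ span $\mathbb R^k$. Hence every coordinate of $g$ is divisible by $\prod_{l\in J}t_l^2$.

The quotient is a polynomial, so its modulus on the polydisc is largest at a point where $|t_l|=s$ for all $l\in J$. Using (8) there and evaluating at $t=\sigma$ yields
$$|e_j\cdot g_f(G)|\le C_1(\sigma_j^2+1/\bar m)^{1/2}\prod_{l=1}^k\min\Big\{1,\frac{\bar m\sigma_l^2}{\eta^2}\Big\}.$$
If $J$ is empty this is just (8).

Since $\eta\le1$, we have $\min\{1,x/\eta^2\}\le2\eta^{-2}x/(1+x)$ for $x\ge0$. Consequently
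$$\big(g_f(G)^\top T(\mu)^{-1}g_f(G)\big)^{1/2}\le c_2\,\frac{\det\Sigma(\mu)}{\det T(\mu)},\qquad c_2=\sqrt k\,C_1(2/\eta^2)^k .$$
As $g_f(G)\in K$, it lies in $c_2\frac{\det\Sigma(\mu)}{\det T(\mu)}\,\mathcal E(\mu)$. This proves (ii). ■

### 8.3 Proof of Proposition 9

Let $b=\lfloor\min_am_a/4\rfloor$. The rule below is valid once $b$ exceeds a threshold that does not depend on the environment. For smaller $b$, choose $q$.

Set $\theta=b^{-1/9}$ and $r=\theta^3$, so $r\ge2/b$ for $b\ge3$. Let $\nu_a$ be the average of $v$ over the first $b$ observations of $a$. If $\det\Sigma(\nu)<\theta$, choose $q$. Otherwise pick $p\in\Delta A$ with $\sum_a(p_a-q_a)\nu_a=\kappa(\nu)$, and define
$$P(\mu')=\frac{1-\theta}{\det\Sigma(\nu)}\Big[\det\Sigma(\mu')\,(p-q)+R(\mu')\Big(\kappa(\nu)-\sum_a(p_a-q_a)\mu'_a\Big)\Big].$$
This has degree at most three in each $\mu'_a$, and its components sum to zero. Also $P(\nu)=(1-\theta)(p-q)$. Apply Lemma 14 with $d=3$ to the unused observations and choose $q+\hat P$.

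We check that this is a mixed action. The bracket is Lipschitz on the unit ball around $\nu$, uniformly in $\nu$ and $p$. So (4) gives
$$|\hat P-W(1-\theta)(p-q)|\le Cr/\theta=C\theta^2$$
for a constant $C$. Hence $q_a+\hat P_a\ge\theta\underline q-C\theta^2$, which is nonnegative for large $b$.

Given $\nu$ with $\det\Sigma(\nu)\ge\theta$, Lemmas 13 and 14 show that the conditional gain is
$$\omega(\nu)\,(1-\theta)\,\frac{\det\Sigma(\mu)}{\det\Sigma(\nu)}\,\kappa(\nu)\in K .$$
For other $\nu$ it is zero. So the rule is unanimous.

Now fix a nondegenerate $G$ and let $b\to\infty$. Since $E|\nu-\mu|^2\le n/b$, we have $\nu\to\mu$ in probability, and $\det\Sigma(\nu)\ge\theta$ with probability tending to one. Since $br^2\to\infty$, (5) gives $\omega(\nu)\to1$ in probability. Thus the conditional gain converges in probability to $\kappa(\mu)$. It is the gain of a mixed action and is therefore bounded, so its expectation converges as well. ■

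## References

[1] Bhaskara, A., A. Cutkosky, R. Kumar and M. Purohit (2026), Adaptive Weighted Averaging, arXiv:2606.12763.

[2] Bonnesen, T., and W. Fenchel (1934), *Theorie der konvexen Körper*, Springer.

[3] Börgers, T., A.J. Morales and R. Sarin (2004), Expedient and Monotone Learning Rules, *Econometrica* 72, 383–405.

[4] Hoeffding, W. (1977), Some Incomplete and Boundedly Complete Families of Distributions, *Ann. Statist.* 5, 278–291.

[5] Kong, Y. (2020), Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks, *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

[6] Lehmann, E.L. (1952), Testing Multiparameter Hypotheses, *Ann. Math. Statist.* 23, 541–552.

[7] Mongin, P. (1995), Consistent Bayesian Aggregation, *J. Economic Theory* 66, 313–351.

[8] Oyarzun, C., and J. Ruf (2009), Monotone Imitation, *Economic Theory* 41, 411–441.

[9] Oyarzun, C., and R. Sarin (2013), Learning and Risk Aversion, *J. Economic Theory* 148, 196–225.

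[10] Reznick, B. (1978), Extremal PSD Forms with Few Terms, *Duke Math. J.* 45, 363–374.

[11] Schlag, K.H. (1998), Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits, *J. Economic Theory* 78, 130–156.

[12] Schlag, K.H. (2025), Learning From The Data: A Theory Without Guessing, manuscript, February 5.

[13] Seidenfeld, T., J.B. Kadane and M.J. Schervish (1989), On the Shared Preferences of Two Bayesian Decision Makers, *J. Philosophy* 86, 225–244.
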